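# Quantum Learnability of Almost All Subsequence Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsequence language $L(s)$ consists of the supersequences of a string $s$. It can be identified with membership queries, but over $d$ letters a classical learner needs about $|s|\log d$ of them, even for a random target. We ask how many are needed when they may be made in superposition. We give a polynomial-time, bounded-error quantum algorithm which, given an upper bound $n$ on $|s|$, identifies all but an $n^{-\omega(1)}$ fraction of the targets of each length using
$$2^{O(\sqrt{\log n\,\log\log n})}=n^{o(1)}$$
membership queries. The bound is independent of the alphabet. For the exceptional targets we obtain only the bound $O(\sqrt n)$, which follows from quantum group testing.

## 1 Introduction

Let $L(s)$ be the set of strings having $s$ as a subsequence, and let $\mathcal S$ be the class of these languages. Matsumoto and Shinohara [11] identify a target of length $l$ over $d$ letters with at most $dl+l+1$ membership queries. Later work on these languages, under the name of shuffle ideals, treats random examples [3] and queries for several generators [12]. In every classical algorithm a membership query supplies one bit, so about $l\log d$ queries are necessary even on average.

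We ask whether a quantum learner can do much better. To our knowledge this has not been studied for $\mathcal S$, and the nearest problems suggest at most a quadratic gain. Reconstructing a string of length $n$ takes $\Omega(n/\log^2 n)$ quantum substring queries [8]. Search with wildcards, and group testing with $n$ defective items, take $\Theta(\sqrt n)$ quantum queries [2, 4]. The best bound for $\mathcal S$ that we can draw from earlier work is $O(\sqrt n)$, by a reduction to group testing (Theorem 1).

Our main result, Theorem 3, is that $n^{o(1)}$ queries suffice for almost all targets of length at most $n$. The quantum speedup on these targets is therefore superpolynomial.

One query can contain many tests on different parts of the target, and binary search reveals how many of them fail. If this count were a linear function of the chosen tests, the algorithm of Bernstein and Vazirani [6] would give all their outcomes at once. However, each failure displaces the rest of the target inside the query, so all later tests are applied at the wrong places.

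In Section 3 we describe this displacement, and define gadgets: tests that tolerate a limited uncertainty about it. In Section 4 we show that up to $n$ gadgets can be read with $n^{o(1)}$ queries. The point is that reading a small fraction of them in superposition predicts the displacement well enough to read them all. In Section 5 we construct gadgets for almost every target, using its rare long runs.

Our tools include the simulation of fractional queries by Cleve, Gottesman, Mosca, Somma and Yonge-Mallo [7] and Kitaev's phase estimation [10]. Their combination in Section 4 is a form of parallel amplitude estimation; compare [13]. That section was also suggested by the quantum hardness of counters of small height [1]. The way Section 5 avoids bad tests without inspecting them is in the spirit of interaction-free measurement [9].

## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet of $d\ge2$ letters. We write $x\le u$ when $x$ is a subsequence of $u$, and $\epsilon$ for the empty string. For $\Gamma\subseteq\Sigma$, the string $p_\Gamma$ lists the letters of $\Gamma$ in increasing order, so that $x\le p_\Gamma^{|x|}$ for all $x\in\Gamma^*$. The bracket $[E]$ is 1 if $E$ holds and 0 otherwise. Intervals consist of integers, and $\log$ has base 2.

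The target $s$ has length at most $n$, and the learner knows $n$. A *quantum membership query* applies the unitary
$$|u\rangle|b\rangle\mapsto|u\rangle\,|b\oplus[s\le u]\rangle .$$
Our queries have length $O(dn^2)$. Polynomial time means polynomial in $n$ and $d$.

**Observation 1.** A classical randomized learner with at most $Q$ membership queries identifies a uniformly random $s\in\Sigma^l$ with probability at most $2^Q/d^l$. Indeed, once its coins are fixed it has at most $2^Q$ possible outputs.

We assume that $n$ exceeds a suitable absolute constant, and put
$$\Lambda=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad W=\Lambda^2,\qquad H=\Lambda^{30}.$$
Let $h$ be the least integer with $\Lambda^h\ge n$. Then
$$(\log n)^{h-1}\le\Lambda. \tag{1}$$
All constants hidden in $O(\cdot)$ are absolute. We do not optimize the powers of $\Lambda$.

A procedure *computes* a function $f$ if, on each legal input $y$, it returns $f(y)$ with probability at least $2/3$. Procedures are stopped when they reach their stated query bounds. We use two standard facts.

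**Fact 1** (Bennett, Bernstein, Brassard and Vazirani [5]). If $f$ is computed with $T$ queries, then $O(T\log n)$ queries implement $|y\rangle|z\rangle\mapsto|y\rangle|z\oplus f(y)\rangle$ on any superposition of legal inputs, with the work space restored and with error at most $n^{-10}$ in norm.

We call subroutines in this form. No procedure below makes more than $n$ direct calls, so we may analyze it as if those calls were exact.

**Fact 2** (Bernstein and Vazirani [6]). The bits $b_1,\dots,b_k$ can be found with one quantum call to the function $Y\mapsto\sum_{i\in Y}b_i \bmod 2$, where $Y\subseteq[1,k]$.

## 3 Queries as group tests and as counters

We begin with the strings $p_\Gamma^r$, which are also the starting point of [11].

**Lemma 1.** Let $x\in\Gamma^*$, and let $r$ be least with $x\le p_\Gamma^r$. Then $x$ has exactly one embedding in $p_\Gamma^r$.

**Proof** Let $i_1<i_2<\cdots$ be the leftmost embedding and $i'_1<i'_2<\cdots$ any embedding. Then $i'_k\ge i_k$ and $i'_k\equiv i_k \pmod{|\Gamma|}$. If $i'_k>i_k$, then $i'_{k+1}>i_k+|\Gamma|\ge i_{k+1}$. A difference therefore persists to the last letter. By the minimality of $r$, it moves that letter outside $p_\Gamma^r$, which is impossible. □

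Let $P$ be the set of positions of this embedding. If we delete a set $Z$ of positions from $p_\Gamma^r$, the result contains $x$ exactly when $Z\cap P=\emptyset$. This is a group test for $P$.

**Theorem 1.** Every target of length at most $n$ can be identified, with bounded error, using $O(\sqrt n)$ quantum membership queries.

**Proof** Take $\Gamma=\Sigma$ and find $r$ by binary search. Belovs [4] proved that a set of at most $n$ items can be found with $O(\sqrt n)$ quantum group tests, whatever the size of the universe. Apply this to $P$. □

For short strings we use a simpler method, which runs in polynomial time. It follows Ambainis and Montanaro [2].

**Lemma 2.** Suppose that $|x|\le\Lambda$ and $x\le p_\Gamma^{r_0}$ for a known $r_0\le\Lambda$. Then $x$ can be found, with error probability at most $n^{-2}$, by $O(\Lambda\log n)$ quantum queries "$x\le v$?", all with $v\le p_\Gamma^{r_0}$.

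**Proof** Find $r$ by trying $0,\dots,r_0$. Form a set $Z$ by taking each position of $p_\Gamma^r$ independently with probability $1/\Lambda$. For each $i\in P$, we have $Z\cap P=\{i\}$ with probability at least $1/(3\Lambda)$. In that case the group test is a linear function on subsets of $Z$, and Fact 2 finds $i$. Keep a result only if it is a single position and one more test confirms it. After $\lceil9\Lambda\ln n\rceil$ trials, some element of $P$ is missed with probability at most $\Lambda n^{-3}$. □

Next we put many tests in one query. Split $\Sigma$ into two parts of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and call them $\Gamma$ and $\Delta$, in either order. Write
$$s=x_1y_1x_2y_2\cdots x_my_m,\qquad x_i\in\Gamma^*,\ y_i\in\Delta^*,\ m\ge1,$$
where only $x_1$ and $y_m$ may be empty. We call $x_i$ the $i$-th *block*, and set $x_i=\epsilon$ for $i\notin[1,m]$.

A *probe* is a pair $(j,v)$ of a *slot* $j\ge1$ and a string $v\le p_\Gamma^n$. It acts on an integer $c$, the *delay*, by
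$$c\mapsto c+[x_{j-c}\not\le v].$$
We say that it *meets* block $j-c$, and that it *fires* if the delay increases. A *train* is a finite list of probes whose slots increase by at least 2 at each step. We write $\Phi(c)$ for the result of applying the probes of a train $\Phi$ in order. The blocks met by successive probes have strictly increasing indices.

**Lemma 3.** The number $m$, and the value $\Phi(0)$ for any given train $\Phi$, can be found with $O(\log n)$ classical membership queries.

**Proof** Let $v_j$ be the string of the probe in slot $j$, or $p_\Gamma^n$ if there is none. Embed $s$ leftmost in the infinite string $v_1p_\Delta^n\,v_2p_\Delta^n\cdots$.

Suppose the embedding reaches $v_j$ with $x_i$ next to be matched. If $x_i\le v_j$, then $y_i$ is matched in the following $p_\Delta^n$, and the next block starts at $v_{j+1}$. Otherwise slot $j$ holds a probe, so slot $j+1$ does not. Then $x_i$ is completed in $v_{j+1}$, and the next block starts at $v_{j+2}$.

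By induction, after $c$ such failures the probe in slot $j$ tests $x_{j-c}$. Hence, for $M\ge1$,
$$s\le v_1p_\Delta^n\cdots v_Mp_\Delta^n\iff M\ge m+\Phi(0).$$
Since $\Phi(0)\le m\le n+1$, binary search finds $m+\Phi(0)$. The empty train gives $m$. □

In particular, the single probe $(i,v)$ tells whether $x_i\le v$. We call this *direct access* to block $i$.

Let $g\ge1$ and $e\ge0$ be integers. A *gadget of type $(g,e)$* for a bit $b$ is a train $\Phi$ such that
$$\Phi(gw)=g(w+b)+e\qquad(w=0,1,\dots,W).$$
The learner knows the train and its type, but not $b$. A *row* is a list of at most $n$ gadgets of the same type whose concatenation is a train. Every sublist of a row is a row.

**Lemma 4.** Consider a row with bits $b_1,\dots,b_k$, and let $\sigma_i=b_1+\dots+b_i$. Given integers $\tau_i$ with $\sigma_i-W\le\tau_i\le\sigma_i$ for all $i$, we can find $\sigma_k$ with $O(\log n)$ classical queries.

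**Proof** Put $\sigma_0=\tau_0=0$. Replace each $\tau_i$ by $\max(\tau_0,\dots,\tau_i)$, which preserves the inequalities. Add $E_i=(i-1)e+g\tau_{i-1}$ to every slot of the $i$-th gadget $\Phi_i$. The $E_i$ are nonnegative and nondecreasing, so the result is still a train.

The translated gadget sends $E_i+c$ to $E_i+\Phi_i(c)$. Start with delay 0. Inductively, the $i$-th gadget is entered with delay $E_i+g(\sigma_{i-1}-\tau_{i-1})$ and left with delay $ie+g\sigma_i$. Lemma 3 now gives $ke+g\sigma_k$. □

## 4 Reading many gadgets at once

The next lemma lets us act weakly on many sites while reading only a few of them. Its one-site circuit is adapted from [7].

**Lemma 5.** Let $j\ge2$, and let $k\le\min(n,\Lambda^j)$ sites have hidden values $\xi_1,\dots,\xi_k$. Suppose that the values of any given set of at most $\Lambda^{j-1}$ sites can be computed with $T$ queries. Let $0<\theta\le1/(8\Lambda)$, and let $V_i$ be a unitary on the learner's work space that is a known function of $i$ and $\xi_i$.

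With $O(T\log n)$ queries and error $O(n^{-10})$, we can carry out the following process. For $i=1,\dots,k$, perform the two-outcome measurement with operators
$$(1-\theta)I+\theta V_i\qquad\text{and}\qquad\sqrt{\theta(1-\theta)}\,(I-V_i).$$
On the second outcome, call site $i$ *exposed* and learn $\xi_i$.

**Proof** Give each site a qubit in the state $|\phi\rangle=\sqrt{1-\theta}\,|0\rangle+\sqrt\theta\,|1\rangle$. Using Fact 1, compute the values of the sites whose qubit is 1, apply their unitaries in order, and uncompute the values. Measure each qubit in the basis formed by $|\phi\rangle$ and $\sqrt\theta\,|0\rangle-\sqrt{1-\theta}\,|1\rangle$. This gives the two stated operators. Finally compute the values of the exposed sites.

It remains to bound the sizes of the sets that are read. The number of qubits equal to 1 has the binomial distribution with parameters $k$ and $\theta$. In the ideal process, each site is exposed with conditional probability at most $4\theta$, since $\|I-V_i\|\le2$. So both counts are dominated by a binomial variable of mean $\Lambda^{j-1}/2$. By Chernoff's bound, each exceeds $\Lambda^{j-1}$ with probability at most $\exp(-\Lambda/6)$. The resulting error in norm is $n^{-\omega(1)}$. □

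**Theorem 2.** The bits of any given row can be computed with $\Lambda^{O(1)}$ quantum membership queries.

**Proof** We construct a procedure with $R_j$ queries for rows of at most $\Lambda^j$ gadgets. Reading one gadget at a time gives $R_1=O(\Lambda\log n)$. Let $j\ge2$. We first show how to compute the sum of the bits $b_1,\dots,b_k$ of such a row.

Fix a power of two, and cut $[1,k]$ into consecutive intervals of that length, the last possibly shorter. For each interval $J$, let $\sigma_J=\sum_{i\in J}b_i$, and prepare one qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$. For an integer $\ell$ with $0\le\ell\le\lceil\log n\rceil$, put
$$P_\ell=2^{\ell+5}\Lambda,\qquad\alpha=\frac{\pi}{2P_\ell},\qquad\theta=\frac{\tan\alpha}{1+\tan\alpha}.$$
Then $\theta\le2\alpha<1/(8\Lambda)$. Apply Lemma 5 with $\xi_i=b_i$ and $V_i=\mathrm i(-1)^{b_i}Z_J$, where $Z_J=\operatorname{diag}(1,-1)$ acts on the qubit of the interval containing $i$.

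At an unexposed site, the operator applied is a scalar multiple of $\exp(\mathrm i\alpha(-1)^{b_i}Z_J)$. At an exposed site, it is a scalar multiple of another diagonal unitary. There we learn $b_i$, so we can correct it to the same rotation. After removing a known phase depending on $|J|$, the qubit of every interval $J$ is in the state
$$\bigl(|0\rangle+\exp(2\pi\mathrm i\,\sigma_J/P_\ell)\,|1\rangle\bigr)/\sqrt2 .$$

Repeat this $O(\log n)$ times for each $\ell$, estimating the cosine and sine of each phase. For each $J$ and $\ell$, we obtain $\sigma_J$ modulo $P_\ell$ to within $P_\ell/8$, except with probability $n^{-4}$.

Now decrease $\ell$ as in [10]. For the largest $\ell$, the estimate 0 is within $P_\ell/4$ of $\sigma_J$. Given an estimate within $P_\ell/4$, choose the representative of the measured residue nearest to it. This is within $P_\ell/8$ of $\sigma_J$, which is the accuracy required for $\ell-1$. We end with $\sigma_J$ to within $4\Lambda$.

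Do this for every power of two up to $k$. Each prefix of $[1,k]$ is a disjoint union of at most $\log n+1$ of the intervals. Thus every prefix sum is known to within $4\Lambda(\log n+1)\le W/2-1$. Subtracting $W/2$ and rounding up gives the integers required in Lemma 4. That lemma returns the exact sum.

The exact sum is a function of the row alone, although the estimates are random. By Fact 1 we may therefore compute it for a superposition of sublists. Fact 2 then gives all the bits.

We used Lemma 5 $O(\log^3n)$ times and Fact 1 once more, so $R_j=O(R_{j-1}\log^5n)$. By (1), $R_h=\Lambda^{O(1)}$. □

## 5 Learning almost all targets

To construct gadgets we need some regularity in the target. In an infinite uniformly random string, the blocks $X_2,X_3,\dots$ are independent and identically distributed. Put
$$\delta_r=\Pr(X_2\not\le p_\Gamma^r).$$
Since $1/3\le|\Gamma|/d\le2/3$, we have $\delta_0=1$ and $\delta_r\le(2/3)^r$. Also $\delta_{r+1}\ge\delta_r/18$. To see this, reveal $X_2$ until it first fails to fit in $p_\Gamma^r$. With probability at least $1/18$, the next two letters lie in $\Gamma$ and the second is no larger than the first. Then $X_2$ does not fit in $p_\Gamma^{r+1}$.

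Let $t$ be least with $\delta_t\le\Lambda^{-10}$, and write $\delta=\delta_t$. Then $\delta\ge\Lambda^{-10}/18$ and $t=O(\log\Lambda)$. The learner can find $t$ by dynamic programming. A block $x_i$, or its index, is *long* if $x_i\not\le p_\Gamma^t$, and *short* otherwise. A probe with string $p_\Gamma^t$ fires exactly on long blocks; we call it a *length probe*.

The target is *typical* if the following hold for both orders of $\Gamma$ and $\Delta$.

- **(T1)** Every block has at most $\Lambda$ letters.
- **(T2)** Every interval of $\Lambda^{10}$ indices contains at most $\Lambda$ long ones.
- **(T3)** For every interval $J\subseteq[1,m]$ of $H$ indices and every set $D$ of at most $\Lambda^5$ nonzero integers, there is a long $i\in J$ such that all indices in $i+D$ are short.

**Lemma 6.** For every $l\le n$, all but a $2^{-\Lambda/2}$ fraction of $\Sigma^l$ is typical.

**Proof** Let $s$ be a prefix of the infinite random string, and let $F=\{i\ge2:X_i\not\le p_\Gamma^t\}$. On $[2,m-1]$, the long indices of $s$ are exactly those in $F$.

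Condition (T1) fails with probability at most $n(2/3)^\Lambda$. If (T2) fails, some interval of $\Lambda^{10}$ indices starting in $[1,n+1]$ contains $\Lambda-1$ elements of $F$. This has probability at most $(n+1)/(\Lambda-1)!$.

For (T3), fix an interval $J\subseteq[1,n+1]$ of $H$ indices and a shift $a$ with $0<|a|\le n$. The pairs $\{i,i+a\}$, $i\in J$, split into two families of disjoint pairs. By Chernoff's bound, except with probability $\exp(-\Omega(\Lambda^{10}))$,
$$|J\cap F|\ge\delta H/2,\qquad|\{i\in J:i,i+a\in F\}|\le4\delta^2H .$$
Suppose this holds for all $O(n^2)$ choices. An interval $J\subseteq[1,m]$ then has at least $\delta H/2-2$ long indices. A set $D$ rules out at most $\Lambda^5(4\delta^2H+4)$ of them, which is fewer. Here the additive constants allow for the indices 1 and $m$.

Summing the failure probabilities over both orders gives the claim. □

From now on the target is typical. Our first aim is to find all long indices.

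Put $\eta=\Lambda^8$. An index is *clear* if no long index lies within distance $\Lambda^4$ of it. A *cell* is an interval $[a,a+\eta]\subseteq[1,m]$ whose two endpoints are clear. An *anchor* is an interval of $\Lambda^{33}$ indices in $[1,m]$ on which the learner already knows which indices are long.

**Lemma 7.** Suppose we are given a cell, an anchor to its right, an integer $g$ with $\Lambda<g\le\Lambda^2$, and a residue $r$ modulo $g$. We can construct a gadget of type $(g,0)$ for the bit
$$b=[\text{the cell contains a long index congruent to }r].$$
Its slots lie in the cell or in the interior of the anchor.

**Proof** Put a length probe in every slot of the cell $[a,a+\eta]$ congruent to $r$. Start with delay $gw$, where $0\le w\le W$, so that $gw\le\Lambda^4$. Until a probe fires, the blocks met are those of residue $r$ in $[a-gw,a+\eta-gw]$. This interval has the same long indices as the cell, because both endpoints are clear. Hence some probe fires exactly when $b=1$. By (T2), at most $\Lambda<g$ probes fire. It remains to round the delay up to a multiple of $g$.

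Cut the anchor into $\Lambda^3$ intervals of $H$ indices, and discard the first and last. By (T3), the others contain long indices $f_1<\dots<f_{g-1}$, each with no other long index within distance $2\Lambda^4$. We can recognize them from our knowledge of the anchor. For $\ell=1,\dots,g-1$, add a group of length probes in the slots
$$f_\ell+\ell+gw'\qquad(0\le w'\le W).$$
Since $g(W+1)\le2\Lambda^4$, these groups are in order and extend the train.

At a delay $c\in[0,g(W+1)]$, a probe of group $\ell$ meets a block within distance $2\Lambda^4$ of $f_\ell$. So it fires exactly when $c=\ell+gw'$. Thus group $\ell$ adds 1 to delays congruent to $\ell$ and fixes the others. Applied in order, the groups perform the required rounding. □

Lemma 7 needs clear endpoints. A random endpoint is usually clear, but a single bad one can spoil a whole row. We use Lemma 5 to obtain clear endpoints everywhere while inspecting only a few places.

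A *layout* consists of at most $n$ *sites* $q_1<q_2<\cdots$, with an anchor for each. The *window* of a site $q$ is $[q-\Lambda^9,q+\Lambda^9]$. We require the windows and anchors to be disjoint intervals of $[1,m]$, with each window followed by its anchor and then by the next window.

**Lemma 8.** Given a layout, we can compute which of its sites are long with $\Lambda^{O(1)}$ quantum queries.

**Proof** For $1\le j\le h$, put $\rho_j=2(h-j)\eta\le\Lambda^9$. We construct a procedure $\mathit{Scan}_j$, with $S_j$ queries. Given at most $\Lambda^j$ of the sites, it computes all long indices within distance $\rho_j$ of them. The lemma is the case $j=h$. Direct access gives $S_1=\Lambda^{O(1)}$.

Let $j\ge2$. A residue $\omega$ modulo $\eta$ is *good* for a site $q$ if all indices congruent to $\omega$ within distance $\rho_j+\eta$ of $q$ are clear. The good residues are determined by the long indices within distance $\rho_{j-1}$ of $q$. By (T2), the fraction $\beta$ of bad residues satisfies
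$$\beta\le\frac{\Lambda(2\Lambda^4+1)}{\Lambda^8}\le\theta^2,\qquad\text{where }\theta=\frac1{8\Lambda}.$$

Give each site a register holding the uniform superposition of all residues,
$$|U\rangle=\sqrt\beta\,|B\rangle+\sqrt{1-\beta}\,|G\rangle .$$
Here $|B\rangle$ and $|G\rangle$ are the uniform superpositions of its bad and good residues. Put $\kappa=(1-\theta)\sqrt\beta/\theta\le1$. Let $V$ be the rotation of their plane with
$$V|U\rangle=-\kappa\,|B\rangle+\sqrt{1-\kappa^2}\,|G\rangle ,$$
taking $V=I$ if $\beta=0$. The coefficient of $|B\rangle$ in $((1-\theta)I+\theta V)|U\rangle$ is zero.

Apply Lemma 5 to these unitaries, computing the hidden values by $\mathit{Scan}_{j-1}$. At an unexposed site, measuring the register gives a good residue. At an exposed site, we learn which residues are good and choose one. So every site now has a good residue. The indices with that residue are the endpoints of at most $4h$ cells, which lie in the window and cover $[q-\rho_j,q+\rho_j]$.

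Take one cell from each site at a time. For every prime $g\in(\Lambda,\Lambda^2]$ and every residue $r$ modulo $g$, the gadgets of Lemma 7 form a row. Read it by Theorem 2. This takes at most $4h\Lambda^4$ rows in all.

These bits determine the long indices of each cell. If $i$ is long, the bit for its residue is 1 for every prime. If $i$ is short, consider its differences from the at most $\Lambda$ long indices of the cell. Each is nonzero and at most $\Lambda^8$ in absolute value, so it has at most seven prime factors exceeding $\Lambda$. There are more than $7\Lambda$ primes in $(\Lambda,\Lambda^2]$. Hence the bit for the residue of $i$ is 0 for some prime.

We have $S_j=O(S_{j-1}\log n)+\Lambda^{O(1)}$, and (1) gives $S_h=\Lambda^{O(1)}$. □

**Lemma 9.** All long indices can be computed with $\Lambda^{O(1)}$ quantum queries.

**Proof** Put $A=\Lambda^{33}$. If $m<3A$, use direct access. Otherwise cut segments of $A$ indices from the right end of $[1,m]$, leaving between $A$ and $2A$ indices at the left. Number the segments $0,\dots,N-1$ from right to left. Examine the leftover indices and segments 0 and 1 by direct access.

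Let $\lambda$ run downward through the powers of two with $2\le\lambda<N$. Inductively, every segment whose number is a multiple of $2\lambda$ is an anchor. Take one site in each segment $i$ that is an odd multiple of $\lambda$, and give it the anchor $i-\lambda$. Successive segments used are separated by at least one whole segment, so this is a layout. After $A$ applications of Lemma 8, all multiples of $\lambda$ are anchors.

Now all even segments are anchors. Treat the odd segments $i\ge3$ in four groups according to $i\bmod8$, using the anchor $i-3$. In total, Lemma 8 is used $O(A\log n)$ times. □

Knowing the long indices, we can steer several possible delays independently.

**Lemma 10.** Let $0\le c_1<\dots<c_k$ and $c'_1\le\dots\le c'_k$ be integers with $c'_i\ge c_i$ and $k\le\Lambda^5$. Let $K$ be an interval of at least $2H\sum_i(c'_i-c_i)$ slots, such that $j-c\in[1,m]$ whenever $j\in K$ and $0\le c\le c'_k$. If the long indices are known, we can construct a train with slots in $K$ that sends every $c_i$ to $c'_i$.

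**Proof** Raise $c_k$ to $c'_k$ one unit at a time, then $c_{k-1}$ to $c'_{k-1}$, and so on. Before each step, the value $c$ to be raised differs from every other current value $c''$. Apply (T3) with $D$ the set of differences $c-c''$. Among any $H$ consecutive slots of $K$, there is a $j$ with $j-c$ long and every $j-c''$ short. A length probe in that slot raises $c$ alone. Using every second interval of $H$ slots gives a train. □

This yields gadgets for arbitrary tests on a block.

**Lemma 11.** Let $\Lambda^{99}<q\le m-\Lambda^{99}$ and $v\le p_\Gamma^n$. Call an index $i$ *safe* if the learner knows whether $x_i\le v$. Suppose that the long indices are known, and that every interval of $H$ indices in $[1,m]$ contains a safe one. Then we can construct a gadget of type $(\Lambda^{65},\Lambda^{65})$ for $b=[x_q\not\le v]$, with all slots within distance $\Lambda^{98}$ of $q$.

**Proof** Put $g=\Lambda^{65}$. We let the possible delays test $x_q$ one at a time, while all the others meet safe blocks.

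There are stages $\nu=0,\dots,W$. Before stage $\nu$ we keep *candidate* delays, labelled $(w,0)$ for $0\le w\le W$ and $(w,1)$ for $0\le w<\nu$. We maintain three properties.

1. The candidates are known, and strictly increase in the lexicographic order of their labels.
2. Candidate $(w,\gamma)$ lies in $[gw,gw+4H\nu]$.
3. The train built so far sends $gw$ to candidate $(w,b)$ if $w<\nu$, and to candidate $(w,0)$ otherwise.

Initially, candidate $(w,0)$ equals $gw$.

In stage $\nu$, put $j_\nu=q+(g+4H)\nu$. For each candidate $(w,\gamma)$, choose a new value $c$ among the $H$ consecutive integers beginning at $gw+4H\nu+2H\gamma$. For $(\nu,0)$ choose the first, so that $j_\nu-c=q$. For every other candidate choose $c$ so that $j_\nu-c$ is safe. The new values strictly increase, since $4H(W+1)<g$.

There are at most $2(W+1)$ candidates, and each rises by at most $4H(W+1)$. As $16H^2(W+1)^2<g-1$, Lemma 10 makes these changes within the slots $[j_\nu-g,j_\nu-2]$.

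Now add the probe $(j_\nu,v)$. Every candidate other than $(\nu,0)$ rises by a known amount, 0 or 1. Candidate $(\nu,0)$, of value $c$, rises by $b$. Replace it by the candidates $(\nu,0)=c$ and $(\nu,1)=c+1$. The three properties now hold for $\nu+1$.

After the last stage, use Lemma 10, starting at slot $j_W+2$, to send each candidate $(w,\gamma)$ to $g(w+\gamma)+g$. These values are nondecreasing in the order of the labels, and each candidate rises by at most $2g$. So $8H(W+1)g=O(\Lambda^{97})$ slots suffice. The complete train sends $gw$ to $g(w+b)+g$.

All slots are within $\Lambda^{98}$ of $q$, and all delays are at most $g(W+2)$. Hence every block index considered lies in $[1,m]$, as required for Lemma 10 and for the choice of safe indices. □

Figure 1 shows the complete algorithm.

> **Procedure:** $QLEARN$
> **Input:** an upper bound $n$ on $|s|$.
> **Given:** the quantum membership oracle for $L(s)$.
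> **Output:** $s$, with high probability if $s$ is typical.
> **begin**
> &emsp;**for** each of the two orders of $\Gamma,\Delta$ **do**
> &emsp;&emsp;find $m$ and the long indices (Lemmas 3 and 9);
> &emsp;&emsp;learn the first and last $\Lambda^{99}$ blocks by direct access;
> &emsp;&emsp;learn the other short blocks in parallel, taking long blocks as safe;
> &emsp;&emsp;learn the other long blocks in parallel, taking short blocks as safe;
> &emsp;interleave the two lists of blocks and output the result;
> **end**

Figure 1: A quantum learning algorithm for typical targets

**Theorem 3.** For all sufficiently large $n$ and all $d\ge2$, the algorithm $QLEARN$ runs in time polynomial in $n$ and $d$ and makes
$$2^{O(\sqrt{\log n\log\log n})}$$
quantum membership queries. It identifies every typical target with probability at least $2/3$. For each $l\le n$, this covers all but a $2^{-\Lambda/2}=n^{-\omega(1)}$ fraction of $\Sigma^l$.

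**Proof** By (T1), each block can be learned by Lemma 2. We take $r_0=t$ for a short block and $r_0=\Lambda$ for a long one. For the blocks at the two ends, direct access answers these queries at total cost $\Lambda^{O(1)}$.

Divide the other short blocks into classes according to their indices modulo $\Lambda^{99}$. Run the learners of one class side by side. In each step, the learner for block $q$ asks about a string $v_q\le p_\Gamma^t$. No long block is a subsequence of $v_q$, so all long indices are safe. By (T3), Lemma 11 applies. Its gadgets form a row, because the indices $q$ are at least $\Lambda^{99}$ apart.

Theorem 2 therefore computes the list of all the answers as a function of the list $(v_q)$. By Fact 1 it does so in superposition, and hence simulates one quantum query of every learner in the class. There are $\Lambda^{99}$ classes and $O(\Lambda\log n)$ steps for each, so the cost is $\Lambda^{O(1)}$.

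All short blocks are now known, so they are safe for every $v$. By (T2), every interval of $H$ indices contains one. The same argument therefore learns the remaining long blocks.

The two orders give the maximal runs of $s$ over both parts of the alphabet. They also tell which part begins $s$, according to whether $x_1$ is empty. This determines $s$. Each of the $O(n)$ block learners fails with probability at most $n^{-2}$, so the total error probability is $o(1)$.

Unfolding the recursions gives $\Lambda^{O(1)}$ procedure calls. Apart from its subcalls, each performs polynomial-time classical computations and polynomially many explicitly specified unitaries on registers of dimension at most $\Lambda^8$. These can be implemented to the required inverse-polynomial accuracy in polynomial time. The last assertion is Lemma 6. □

**Corollary 1.** A uniformly random target in $\Sigma^n$ can be identified, with bounded error, by $n^{o(1)}$ quantum membership queries. Every bounded-error classical learner for this task needs $n\log d-O(1)$ queries.

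**Proof** Use Theorem 3, whose proof gives error $o(1)$, and Observation 1. □

## 6 Conclusion

For almost all targets in $\mathcal S$, quantum membership queries give a superpolynomial reduction in the number of queries, over every alphabet. Figure 2 collects the bounds.

| Targets of length $n$ | Classical queries | Quantum queries |
|---|---|---|
| all | $\Omega(n\log d)$ | $O(\sqrt n)$, using [4] |
| all but an $n^{-\omega(1)}$ fraction | $\Omega(n\log d)$ | $2^{O(\sqrt{\log n\log\log n})}$ |

Figure 2: Bounded-error identification over an alphabet of $d$ letters

Theorem 3 is asymptotic: the constant in its exponent is large, and we prove no matching lower bound. It also relies on rare long blocks, so it does not cover, for example, long binary strings whose runs all have length at most two. We leave open whether $n^{o(1)}$ queries suffice for every target, and whether polylogarithmically many suffice for almost all.
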